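# Microaggregation for several optimality criteria at once: the tight trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Microaggregation protects a file of $n$ records by forming groups of at least $k$ records and publishing one centre per group. One partition is released, but its users measure information loss in different ways. Domingo-Ferrer, Sebé and Solanas computed a partition that is within $O(k^2)$ of optimal for the sum of distances and within $O(k^3)$ for the sum of squares. We determine the best possible guarantees of this kind, up to constant factors.

For every $\alpha\in[1,\sqrt k]$, one partition attains ratio $O(\alpha)$ for the sum of distances and $O(k/\alpha^2)$ for the sum of squares. Conversely, ratios $\alpha$ and $\beta$ can be guaranteed together only if $\alpha^2\beta\ge k/4$, even for univariate data and with unlimited computation. The best common ratio is therefore $\Theta(k^{1/3})$. For all symmetric norms of the error vector at once, it is $\Theta(\sqrt k)$.

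The upper bounds hold in every metric space. They are attained deterministically in time $n^{2+o(1)}$ when distances take constant time to evaluate. For Euclidean data with $m$ attributes and any fixed $\varepsilon\in(0,1)$, a randomized version takes time $(k+m)n^{1+\varepsilon+o(1)}$, with constant factors depending on $\varepsilon$.

**Keywords:** Microaggregation; Statistical disclosure control; $k$-anonymity; Approximation algorithms; Symmetric norms

## 1. Introduction

A data protector who microaggregates a file has to commit to a single partition. Publishing several is unsafe, because the intersection of two groups may contain only one respondent. Yet the users of the file have different needs. Some care about lost variance, some about the average distortion, and some about the records that are distorted most.

The approximation algorithm of Domingo-Ferrer, Sebé and Solanas [1] suits this situation, because the same output comes with bounds for two criteria. Its authors asked for equally efficient algorithms with ratio $O(1)$ or $O(k)$. This paper determines how close one partition can be to several optima, and computes such a partition in almost the same time.

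### 1.1. Optimality criteria for microaggregation

Let $V$ be a set of $n$ records in a metric space with distance $d$, and let $2\le k\le n$. Records may coincide. The setting includes numerical data, categorical data under the Hamming distance, and mixed data.

A *$k$-partition* $P$ divides $V$ into groups of at least $k$ records and gives each group a centre in the space. Its *error vector* $e(P)$ lists the distance from each record to its centre. The two criteria of [1] are
$$\mu_E(P)=\|e(P)\|_1,\qquad \mu_{\rm SSE}(P)=\|e(P)\|_2^2 .$$
More generally, one may use any *symmetric norm*, that is, any norm invariant under permutations and sign changes of the coordinates. One example is $\|z\|_{(i)}$, the sum of the $i$ largest absolute entries of $z$.

**Example 1.** On the real line, put $k$ records at $-1$, another $k-1$ at $0$, and $k+1$ at $\Delta>0$. The records at $0$ can *merge* with those at $-1$, which causes about $k$ errors of order $1$. They can instead *borrow* one record from $\Delta$, which causes one error of order $\Delta$. When $\sqrt k\ll\Delta\ll k$, the criterion $\mu_E$ strongly prefers borrowing, while $\mu_{\rm SSE}$ strongly prefers merging. □

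### 1.2. Earlier approximation bounds

Laszlo and Mukherjee [2] improved both bounds of [1] by a factor $k$. Epasto, Mahdian, Mirrokni and Zhong [3] obtained ratio $O(k)$ for the sum of any fixed power of the Euclidean errors, using distances to $k$-th nearest neighbours.

More is known for some single criteria. The maximum error has a constant-factor approximation [4]. So does $\mu_E$, through the algorithms of Svitkina [5] and of Ahmadian and Swamy [6] for lower-bounded facility location. Arutyunova and Schmidt [7] explained why those analyses fail for squared distances, and obtained a constant ratio by relaxing the group size. The best published polynomial-time ratio we know for $\mu_{\rm SSE}$, with arbitrary $k$ and dimension and no relaxation, is $O(k)$.

Simultaneous approximation of norms has also been studied for clustering with a prescribed number of clusters [8,9]. There, the unavoidable loss grows with $n$ unless extra clusters are allowed.

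### 1.3. Contribution and plan of this paper

Our algorithm has a parameter $p\ge1$. Its output is within a factor
$$O\big(p\,k^{|1/p-1/q|}\big)$$
of optimal for every $\ell_q$ norm simultaneously. The power of $k$ is the distortion between $\ell_p$ and $\ell_q$ on $k$ coordinates, although error vectors have $n$ coordinates. Table 1 shows the consequences. In particular, the constant ratio requested in [1] is attainable for either criterion, but not for both together.

**Table 1.** Ratios guaranteed by a single $k$-partition.

| Method | $\mu_E$ | $\mu_{\rm SSE}$ |
|---|---|---|
| Domingo-Ferrer, Sebé and Solanas [1] | $O(k^2)$ | $O(k^3)$ |
| Laszlo and Mukherjee [2] | $O(k)$ | $O(k^2)$ |
| Nearest-neighbour bounds, as in [3] | $O(k)$ | $O(k)$ |
| This paper, $p=1$ | $O(1)$ | $O(k)$ |
| This paper, $p=3/2$ | $O(k^{1/3})$ | $O(k^{1/3})$ |
| This paper, $p=2$ | $O(\sqrt k)$ | $O(1)$ |

Section 2 reduces microaggregation to transferring records between nearly full groups. Section 3 gives the algorithm, and Section 4 its approximation bounds. Section 5 shows that Example 1 makes those bounds tight, and Section 6 concludes. The lemmata are proved in the Appendix.

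## 2. Background: anchors and transfer plans

The outline of this reduction is due to [5,6]: form nearly full groups, and treat dissolving a group as opening a facility that supplies records. We adapt it so that a transfer may be relayed through several groups, with a different record making each step, and so that all norms are controlled together.

By a *basic norm* we mean an $\ell_q$ norm, $1\le q\le\infty$, or a norm $\|\cdot\|_{(i)}$. These are defined on nonnegative lists of any length. They are monotone, are subadditive under concatenation, and do not increase when entries are averaged within blocks. By Fan's dominance theorem [10, Theorem IV.2.2], if $\|z\|_{(i)}\le\|z'\|_{(i)}$ for all $i$, then $\|z\|\le\|z'\|$ for every symmetric norm.

Let $R$ be the least radius such that the ball of that radius around each record contains at least $k$ records. If $R=0$, grouping identical records is optimal. Otherwise, rescale so that $R=n$. Every $k$-partition $Q$ has an error of at least $R/2$. Hence the vector $\mathbf 1$ of $n$ ones satisfies
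$$\|\mathbf 1\|\le 2\|e(Q)\|\quad\text{for every basic norm.}\tag{1}$$

Let $N(x)$ consist of $x$ and its $\lceil 3k/4\rceil-1$ nearest other records, and put $r(x)=\max_{y\in N(x)}d(x,y)$. Call $x$ *stable* if $r(y)\ge r(x)/2$ for all $y\in N(x)$.

**Procedure 1 (ANCHORS).**

1. Scan the stable records by nondecreasing $r$. Make $v$ an *anchor* if $N(v)$ is disjoint from the lists of all earlier anchors. In that case, attach the records of $N(v)$ to $v$.
2. For each unattached record $x=x_0$, move repeatedly to some $x_{i+1}\in N(x_i)$ with $r(x_{i+1})<r(x_i)/2$, until a stable record $x_l$ is reached. Attach $x$ to an anchor $v$ with $r(v)\le r(x_l)$ and $N(v)\cap N(x_l)\ne\emptyset$.

Write $a(x)$ for the anchor of $x$, and $\delta_x=d(x,a(x))$. Stability in Step 1 and a geometric sum in Step 2 give $\delta_x\le2r(x)$.

Each anchor $v$ has $n_v\ge3k/4$ attached records. Put $b_v=k-n_v$. If $b_v>0$, place $b_v$ unit *demands* at $v$. If $b_v<0$, place $-b_v$ unit *supplies* there. When there are no demands, we output the attached groups. Otherwise there are at least two anchors.

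Give the complete graph on the anchors the weights
$$w(u,v)=\lfloor d(u,v)^p\rfloor+1,$$
so that $d\le w^{1/p}\le d+1$. Let $\rho$ be its shortest-path metric, and let $w_v$ be the least weight of an edge at $v$. Demands and supplies inherit distances from their anchors.

**Definition 1 (Plan).** A *plan* consists of a set $D$ of *dissolved* anchors and a walk starting at each demand. Every walk ends in $D$ or at a supply, and no supply is used twice. The *list* $L$ of the plan contains the weight of every step of every walk, together with $k$ copies of $w_v$ for each $v\in D$. We write $L^{1/p}$ for the list of $p$-th roots.

In a step from $u$ to $v$, we call $u$ the *receiver* and $v$ the *donor*. The next procedure turns a plan into a partition. Put $k_0=\lceil k/8\rceil$. All steps are initially unmarked.

**Procedure 2 (REALIZE).**

1. Delete all steps whose receiver is in $D$.
2. While some anchor is the donor of at least $k_0$ unmarked steps, choose $k_0$ of them, and let $u$ be the receiver of a lightest chosen step. Add $u$ to $D$ and delete all steps with receiver $u$. Mark the surviving chosen steps and make $u$ their donor.
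3. For each remaining step, the donor hands one of its originally attached records to the receiver.
4. Call an anchor *small* if it now holds fewer than $k$ records. Let $\nu(v)$ be a neighbour with $w(v,\nu(v))=w_v$. Choose a maximal family of disjoint pairs $(v,\nu(v))$ with $v$ small, and merge each pair at $\nu(v)$. Merge each remaining small anchor $v$ into the pair containing $\nu(v)$.

The following two lemmata show that plans and partitions are equivalent up to constants.

**Lemma 1.** *For every $k$-partition $Q$ there is a plan, with list $L_*$, such that for every basic norm*
$$\|\delta\|\le10\|e(Q)\|,\qquad \|L_*^{1/p}\|\le72\|e(Q)\| .$$

**Lemma 2.** *Given a plan with list $L$, REALIZE returns a $k$-partition $P$, centred at anchors, such that for every basic norm*
$$\|e(P)\|\le\|\delta\|+18\|L^{1/p}\| .$$

**Note 1.** Groups of $2k$ or more records can be split without changing their centres. In a normed space, a group mean lies within the group's average error of the old centre. Replacing anchors by means therefore at most doubles every basic norm. In any metric space, passing to centres that minimize the sum of distances at most triples it. Thus our upper bounds also hold for the usual centroids.

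## 3. An approximation algorithm for several criteria

It remains to decide which demands should use supplies and which should share a dissolved anchor.

A *matching* $M$ assigns some of the demands to distinct supplies. Given penalties $\pi_j\ge0$, a matched demand $j$ costs $\rho(j,M(j))$ and an unmatched one costs $\pi_j$. A matching is *optimal* for $\pi$ if its total cost is minimum.

Let $T$ be the least power of two with $T\ge kw_v$ for all $v$ having $b_v>0$. The *scales* are $1,2,4,\dots,T$.

**Procedure 3 (THRESHOLDS).**

1. Let $M_1$ be empty. It is optimal for the uniform penalty $1$.
2. For $\tau=2,4,\dots,T$, find a matching $M_\tau$ that is optimal for the uniform penalty $\tau$ and matches every demand matched by $M_{\tau/2}$. One exists by Lemma 5 in the Appendix.
3. Let the *threshold* $t_j$ be the largest scale at which $j$ is unmatched.

The next procedure adapts the facility location methods of [11,12], using the thresholds as penalties in the sense of [13]. Demand $j$ *supports* anchor $v$ at scale $\tau$ if
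$$\min(t_j,\tau)\ge\max(\rho(j,v),w_v).$$
Its *offer* is then $\min(t_j,\tau)$. The anchor is *ready* if its supporters' offers total at least $kw_v$. In that case, fix a set of at most $k$ supporters whose offers reach this total, and call them its *witnesses* at that scale.

**Procedure 4 (SHARE).** Start with $F=\emptyset$. For $\tau=1,2,4,\dots,T$:

1. List the anchors that are ready at $\tau$ and satisfy $\rho(v,F)>2\tau$.
2. Add to $F$ a maximal family of listed anchors with pairwise disjoint witness sets.

After round $\tau$, every anchor ready at $\tau$ is within $2\tau$ of $F$. Members of $F$ added in different rounds also have disjoint witness sets, by the distance condition in Step 1.

Define the *share* $\sigma_j$ to be the offer of $j$ if $j$ is a witness of a member of $F$, at the scale when that member was added. Otherwise put $\sigma_j=\min(t_j,\rho(j,F))$. In both cases,
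$$\min(t_j,\rho(j,F))\le\sigma_j\le t_j.\tag{2}$$

**Algorithm (MULTI-APPROX$(V,k,p)$).**

1. Call ANCHORS, THRESHOLDS and SHARE.
2. Set $f_v=0$ for $v\in F$ and $f_v=kw_v$ otherwise. Find an optimal matching for the penalties $\pi_j=\min_v(\rho(j,v)+f_v)$.
3. Send each matched demand along a shortest path to its supply. Send each other demand along a shortest path to an anchor attaining $\pi_j$, and dissolve that anchor. Dissolve the anchors of $F$ as well.
4. Call REALIZE on this plan.

### 3.1. Computational complexity

Assume that $p$ is bounded, and that distances and arithmetic operations, including powers and rounding, take constant time. ANCHORS takes $O(n^2)$ time and creates $O(n/k)$ anchors. Let $E$ be the number of edges between them.

An anchor $v$ with $b_v>0$ has a record within distance $R$ that is attached elsewhere. It therefore has another anchor within $3R$. So $T=n^{O(1)}$, and there are $O(\log n)$ scales.

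Each matching problem is a minimum-cost flow on the anchor graph, with arcs to a sink for supplies and penalties. In THRESHOLDS, the penalty arc at $v$ has capacity equal to the number of previously unmatched demands at $v$. In Step 2 of the algorithm, it has cost $f_v$ and capacity $n$. Arcs costing more than $T$ are not used by an optimum and can be omitted. A minimum-cost flow with $O(E)$ arcs and integer data bounded by $n^{O(1)}$ can be computed deterministically in time $E^{1+o(1)}\log^2n$ [14, Theorem 1.1].

Any $k$ supporters make an anchor ready. SHARE therefore needs only the $k$ nearest demands to each anchor for each threshold value. These are found in $O((kE+n)\log n)$ time per value, by a Dijkstra search that settles each vertex at most $k$ times [15]. One further search per round gives the distances to $F$. REALIZE needs only the multiplicities of the steps, and takes $O(n+E)$ time.

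The work after ANCHORS is thus $(kE+n)n^{o(1)}$. Since $E=O(n^2/k^2)$, the total is $n^{2+o(1)}$.

## 4. Approximation error vs all optimal partitions

The shares link the computed plan to every other plan. The first lemma below bounds the computed plan by the shares, and the second bounds the shares by an arbitrary plan. Write $z^+=\max(z,0)$.

**Lemma 3.** *The list $L$ of the computed plan satisfies*
$$\sum_{w\in L}w^s\le\begin{cases}(3/s)\,k^{1-s}\sum_j\sigma_j^s,&0<s\le1,\\[2pt] 2^{s+1}\sum_j\sigma_j^s,&s\ge1,\end{cases}\tag{3}$$
*and, for every $\lambda\ge0$,*
$$\sum_{w\in L}\big(\sqrt w-\sqrt{2\lambda}\big)^+\le4\sqrt k\sum_{\sigma_j>\lambda}\sqrt{\sigma_j}.\tag{4}$$

**Lemma 4.** *There is an absolute constant $K$ such that the list $L_*$ of any plan satisfies*
$$\sum_{\sigma_j>7k\theta}\sigma_j^s\le K\sum_{w\in L_*,\,w>\theta}w^s\qquad(0<s\le1,\ \theta\ge0),\tag{5}$$
$$\sum_j\sigma_j^s\le K(7k)^{s-1}\sum_{w\in L_*}w^s\qquad(s\ge1).\tag{6}$$

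For each exponent $s$, only one of the two lemmata loses a power of $k$. Combining them gives the main result.

**Theorem 1 (Bound for all norms).** *There is an absolute constant $C$ such that, in any metric space and for any $p\ge1$, the output $P$ of MULTI-APPROX satisfies*
$$\|e(P)\|_q\le C\,p\,k^{|1/p-1/q|}\,\|e(Q)\|_q$$
*for every $k$-partition $Q$ and every $q\in[1,\infty]$. If $p=2$, then also*
$$\|e(P)\|\le C\sqrt k\,\|e(Q)\|$$
*for every $k$-partition $Q$ and every symmetric norm.*

**Proof.** Take $L_*$ from Lemma 1. By Lemmas 1 and 2, it suffices to compare $L^{1/p}$ with $L_*^{1/p}$. (If there are no demands, the bound on $\delta$ already suffices.)

For finite $q$, put $s=q/p$. Combine (3) with (6) if $s\ge1$, and with (5) at $\theta=0$ otherwise. Taking $q$-th roots gives
$$\|L^{1/p}\|_q\le56Kp\,k^{|1/p-1/q|}\,\|L_*^{1/p}\|_q .$$
The case $q=\infty$ follows by taking limits.

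Now let $p=2$. Let $\theta$ be the $i$-th largest entry of $L_*$, or $0$ if there is none. Apply (4) with $\lambda=7k\theta$, and then (5) with $s=1/2$:
$$\|L^{1/2}\|_{(i)}\le i\sqrt{14k\theta}+4K\sqrt k\sum_{w\in L_*,\,w>\theta}\sqrt w\le(\sqrt{14}+4K)\sqrt k\,\|L_*^{1/2}\|_{(i)} .$$
This proves the second claim for every $\|\cdot\|_{(i)}$. Fan's theorem extends it to all symmetric norms. □

Choosing $p\in[1,2]$ with $k^{1-1/p}=\alpha$, and taking $q=1$ and $q=2$, gives the bound for the two criteria of [1].

**Theorem 2 (Bound for distances and squares).** *In any metric space with constant-time distances, and for every $\alpha\in[1,\sqrt k]$, one can compute in deterministic time $n^{2+o(1)}$ a $k$-partition $P$ with*
$$\mu_E(P)\le O(\alpha)\min_Q\mu_E(Q),\qquad \mu_{\rm SSE}(P)\le O(k/\alpha^2)\min_Q\mu_{\rm SSE}(Q).$$

For numerical data, the complete graph can be replaced by a sparse one built by hashing, as in [3,16]. The details are at the end of the Appendix.

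**Theorem 3 (Faster version for Euclidean data).** *Fix $\varepsilon\in(0,1)$ and let $p$ be bounded. For records in Euclidean $\mathbb R^m$, a randomized algorithm running in time $(k+m)n^{1+\varepsilon+o(1)}$ returns, with probability $1-O(1/n)$, a $k$-partition satisfying all the bounds of Theorem 1, with $C$ depending only on $\varepsilon$.*

## 5. Tightness of the approximation bounds

The next theorem concerns the existence of partitions, so it needs no complexity assumption.

**Theorem 4 (Lower bounds).** *Let $k\ge2$. Each of the following holds on some univariate dataset of $3k$ records.*

*(a) Given $\beta\ge1$, every $k$-partition with ratio at most $\beta$ for $\mu_{\rm SSE}$ has a ratio $\alpha$ for $\mu_E$ with $\alpha^2\beta\ge k/4$. This holds whether centres are free or must be means.*

*(b) Given $1\le q<q'\le\infty$ and $\gamma\ge1$, and with free centres, every $k$-partition with ratio at most $\gamma$ for $\ell_{q'}$ has ratio at least $k^{1/q-1/q'}/(12\gamma)$ for $\ell_q$.*

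**Proof.** Use Example 1. Call a partition *mixed* if some group contains a record at $\Delta$ and a record elsewhere. A mixed partition has an error of at least $\Delta/2$ and has $\mu_{\rm SSE}\ge\Delta^2/2$. In an unmixed partition, the $2k-1$ records at $-1$ and $0$ form one group. Then $\mu_E\ge k-1$, and at least $k-1$ errors are at least $1/2$.

(a) Take $\Delta=\sqrt{\beta k}$. Merging has $\mu_{\rm SSE}=k(k-1)/(2k-1)<k/2$, so a partition with ratio at most $\beta$ is unmixed. Borrowing, with means as centres, has $\mu_E=2\Delta(k-1)/k$. Hence $\alpha\ge k/(2\Delta)$, as claimed.

(b) Take $\Delta=3\gamma k^{1/q'}$. Merging can be done with $\ell_{q'}$ cost at most $k^{1/q'}$, so the partition is again unmixed. Its $\ell_q$ cost is at least $k^{1/q}/4$. Borrowing with centre $0$ costs $\Delta$. □

By part (a) and Theorem 2, the best common ratio for $\mu_E$ and $\mu_{\rm SSE}$ is $\Theta(k^{1/3})$. By part (b) with $q=1$, $q'=\infty$ and $\gamma=\sqrt k$, the ratio $O(\sqrt k)$ for all symmetric norms is also optimal.

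## 6. Practical implications and conclusions

The cost of serving several criteria with one release is bounded in terms of $k$ alone. Neither the number of records nor the number or type of attributes can make the conflict worse, beyond a constant factor, than in Example 1.

The results also suggest which exponent to use. Running the algorithm with $p=3/2$ balances the two classical criteria optimally, up to constants. Running it with $p=2$ gives the best possible order of guarantee when the users' symmetric norm is unknown.

The constants in our proofs are large and have not been optimized. We have run no experiments, and we claim no advantage over existing heuristics for small values such as $k=3$. Finding small constants, and avoiding general minimum-cost flow algorithms, remain open.

## Appendix. Proofs

We first prove Lemmas 1 and 2. Lemma 5 is an exchange property, used in THRESHOLDS and in the proof of Lemma 3. Lemmas 6–8 lead to Lemma 4. Theorem 3 comes last. For a vector $c$ indexed by demands, we write $c(B)=\sum_{j\in B}c(j)$.

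We use the following consequence of flow decomposition. Suppose nonnegative integers $\xi_{uv}$ and $\zeta_v$ satisfy
$$\sum_u\xi_{vu}-\sum_u\xi_{uv}+\zeta_v\ge b_v\quad\text{for every anchor }v.\tag{7}$$
Then the demands have walks that together use each step $(u,v)$ at most $\xi_{uv}$ times. Each walk either ends at its own supply or exits at an anchor, and at most $\zeta_v$ walks exit at $v$.

**Proof (Lemma 1).** Let $e=e(Q)$, and let $\bar e_x$ be the average error in the group of $x$. By Markov's inequality, at least three quarters of that group have error at most $4\bar e_x$. Thus $r(x)\le e_x+4\bar e_x$, and $\|\delta\|\le2\|r\|\le10\|e\|$.

For each group of $Q$, choose an anchor nearest to its centre. Denote by $a'(x)$ the anchor chosen for the group of $x$. Then $d(a(x),a'(x))\le2(\delta_x+e_x)$. Create a step from $a'(x)$ to $a(x)$ whenever these differ, and let $D$ be the set of anchors chosen for no group.

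An anchor outside $D$ equals $a'(x)$ for at least $k$ records. So (7) holds with $\zeta=0$ outside $D$ and $\zeta$ large on $D$, and we obtain a plan.

If $v\in D$, each of its $n_v\ge k/2$ records creates a step of weight at least $w_v$. Hence $L_*$ is dominated entrywise by three copies of the list of created steps. By (1),
$$\|L_*^{1/p}\|\le3\|2\delta+2e+\mathbf1\|\le72\|e\|.\qquad\square$$

**Proof (Lemma 2).** For $v\notin D$, the definition of a plan gives
$$n_v+\#\{\text{steps with receiver }v\}-\#\{\text{steps with donor }v\}\ge k.$$
Steps 1 and 2 preserve this for every anchor that stays outside $D$, since its first count is unchanged and its second cannot increase.

Receivers are always outside $D$, so an anchor plays the role of $u$ at most once. When Step 2 ends, each anchor is the donor of at most $k_0-1$ marked and $k_0-1$ unmarked steps. That is fewer than $k/4$ in all. Step 3 is therefore possible, and it leaves more than $k/2$ records at every anchor. Every small anchor is in $D$ and has received nothing.

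In Step 4, each pair holds at least $k$ records. By maximality, $\nu(v)$ is in a pair for every unpaired small $v$. The result is therefore a $k$-partition. Since $w_{\nu(v)}\le w_v$, the records of a small anchor $v$ move at most $2w_v^{1/p}$. No record moves twice.

Charge the moves to entries of $L$ as follows.

- A handover is charged to its original step. If the step is marked, the triangle inequality through its old donor bounds the move by twice the $p$-th root of its original weight.
- The fewer than $k$ records of a small anchor $v$ dissolved by the plan are charged to the $k$ copies of $w_v$.
- The records of a small anchor $u$ dissolved in Step 2 are charged to the $k_0$ chosen steps, at most eight to each. These steps have weight at least $w_u$.

A step is chosen at most once. So each entry $w$ receives at most nine charges, each of length at most $2w^{1/p}$. Finally, the error of $x$ is at most $\delta_x$ plus the length of its move. □

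**Lemma 5.** *Let $M$ be optimal for penalties $\pi$. Suppose $\eta\ge0$ and $\pi'_j-\pi_j\le\eta$ for all $j$, with equality on a set $Z$. Then some matching optimal for $\pi'$ matches every demand of $Z$ that $M$ matches.*

**Proof.** Choose $M'$ optimal for $\pi'$ with $M\triangle M'$ smallest. Suppose $j\in Z$ is matched only by $M$. Switch both matchings along the alternating path that starts at $j$.

The combined length of their edges is unchanged. The penalty paid for $j$ falls by $\eta$. The other end of the path is either a supply, or a demand matched only by $M'$, whose penalty rises by at most $\eta$. So the sum of the two costs does not increase. Since $M$ was optimal, the new $M'$ is optimal. It is also closer to the original $M$, a contradiction. □

**Proof (Lemma 3).** Let $L_F$ contain $k$ copies of $w_v$ for each $v\in F$. Let $L_0$ contain the weights of all steps, and $k$ copies of $w_v$ for each unmatched demand sent to an anchor $v\notin F$. Then $L$ is contained in the concatenation of $L_F$ and $L_0$.

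*The list $L_F$.* The witnesses of $v\in F$ have shares at least $w_v$, with sum at least $kw_v$. Summing over these witnesses,
$$kw_v^s\le\sum\sigma_j^s\quad(s\ge1),\qquad kw_v^s\le k^{1-s}\sum\sigma_j^s\quad(0<s\le1).\tag{8}$$
Witness sets are disjoint, so these bounds can be added over $F$. If $w_v>2\lambda$, all witnesses of $v$ have $\sigma_j>\lambda$. Thus $L_F$ contributes at most $\sqrt k\sum_{\sigma_j>\lambda}\sqrt{\sigma_j}$ to (4).

*A comparison list.* Let $\pi$ be the penalties in Step 2 of the algorithm. For real $\tau\ge0$, let $H(\tau)$ be the optimal cost for the penalties $\min(\pi_j,\tau)$. This function is concave and piecewise linear, with nonnegative integer slopes. It vanishes at $0$, and it is constant for $\tau\ge T$ because $\pi_j\le T$. Hence there are positive numbers $h_i$ with
$$H(\tau)=\sum_i\min(h_i,\tau).$$

At a scale $\tau$, apply Lemma 5 to $M_\tau$ and the penalties $\min(\pi_j,\tau)$, with $\eta=0$. We obtain an optimal matching in which every unmatched demand with $\pi_j>\tau$ has $t_j\ge\tau$. Since $\pi_j\le\rho(j,F)$, these demands have $\sigma_j\ge\tau$ by (2). Only their costs rise when $\tau$ increases. So the right slope of $H$ at $\tau$ is at most $\#\{j:\sigma_j\ge\tau\}$.

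The right slope at $0$ is at most $\#\{j:\pi_j\ge1\}\le\#\{j:\sigma_j\ge1\}$, because the $\pi_j$ are integers. Concavity now gives
$$\#\{i:h_i>\tau\}\le\#\{j:2\sigma_j>\tau\}\quad\text{for all }\tau\ge0.\tag{9}$$
In other words, after sorting, $h$ is dominated entrywise by $2\sigma$.

The entries of $L_0$ sum to $H(T)=\sum_i h_i$. Leaving unmatched every demand whose cost exceeds $\tau$ shows that
$$\sum_i\min(h_i,\tau)\le\sum_{w\in L_0}\min(w,\tau).\tag{10}$$
Subtracting from the totals gives $\sum_{L_0}(w-\tau)^+\le\sum_i(h_i-\tau)^+$. For $s>1$, integrate against $\tau^{s-2}$ to get $\sum_{L_0}w^s\le\sum_ih_i^s$. Together with (8) and (9), this proves (3) for $s\ge1$.

*Potentials.* Minimize $\sum w(u,v)\xi_{uv}+\sum f_v\zeta_v$ over nonnegative $\xi,\zeta$ subject to (7). By flow integrality and decomposition, the optimum is $H(T)$, and the computed walks attain it. With prices $\min(f_v,\tau)$, the optimum is $H(\tau)$.

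The dual maximizes $\sum b_v\varphi_v$ subject to
$$0\le\varphi_v\le f_v,\qquad\varphi_u-\varphi_v\le w(u,v).$$
Let $\varphi$ be optimal. Then $\min(\varphi,\tau)$ is feasible for the truncated prices, so $\sum b_v\min(\varphi_v,\tau)\le H(\tau)$.

Let $\Psi$ be continuous, concave and nondecreasing on $[0,\infty)$, differentiable on $(0,\infty)$, with $\Psi(0)=0$. On any bounded interval, $\Psi$ is a nonnegative mixture of the functions $\min(\cdot,\tau)$. Therefore $\sum b_v\Psi(\varphi_v)\le\sum\Psi(h_i)$. Constraint (7) is tight wherever $\varphi_v>0$, so
$$\sum_vb_v\Psi(\varphi_v)=\sum_{u,v}\xi_{uv}\big(\Psi(\varphi_u)-\Psi(\varphi_v)\big)+\sum_v\zeta_v\Psi(\varphi_v).$$

By complementary slackness, a used step of weight $w$ has $\varphi_u-\varphi_v=w$. Also $\varphi_u\le kw_u\le kw$, so the step contributes at least $w\Psi'(kw)$. An exit at $v\notin F$ contributes $\Psi(kw_v)\ge kw_v\Psi'(kw_v)$. Hence
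$$\sum_{w\in L_0}w\,\Psi'(kw)\le\sum_i\Psi(h_i).\tag{11}$$

For $s\le1$, the choice $\Psi(x)=x^s$ gives $sk^{s-1}\sum_{L_0}w^s\le\sum h_i^s$. With (8) and (9), this completes (3).

For (4), let $\tau=2\lambda>0$ and choose $\Psi'(x)=\min(1,\sqrt{k\tau/x})$. Then
$$w\Psi'(kw)-\min(w,\tau)=\sqrt\tau\,(\sqrt w-\sqrt\tau)^+ .$$
Moreover, $\Psi(h)-\min(h,\tau)$ vanishes for $h\le\tau$ and is always at most $2\sqrt{k\tau h}$. Subtract (10) from (11) and use (9):
$$\sum_{w\in L_0}(\sqrt w-\sqrt\tau)^+\le2\sqrt k\sum_{h_i>\tau}\sqrt{h_i}\le2\sqrt{2k}\sum_{\sigma_j>\lambda}\sqrt{\sigma_j}.$$
Adding the contribution of $L_F$ gives (4). The case $\lambda=0$ is a limit. □

The next two lemmata use one exchange inequality. Let $M$ be optimal for the uniform penalty $\tau$, and let $M'$ be any matching. Let $c$ and $c'$ be their cost vectors under that penalty. Optimality implies $c(j)\le\tau$.

For a set $B$ of demands, a *conflict* is a pair $j\in B$, $j'\notin B$ with $M'(j)=M(j')$. Let $X$ be the number of conflicts. Use $M'$ on $B$ and $M$ elsewhere, leaving the conflicting members of $B$ unmatched. Comparing this matching with $M$ gives
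$$c(B)\le c'(B)+\tau X.\tag{12}$$
From now on, $\rho(j,M^*(j))=\infty$ when $M^*$ leaves $j$ unmatched.

**Lemma 6.** *Let $M$ be optimal for the uniform penalty $\tau$, with cost vector $c$. For every matching $M^*$ and every set $A$ of demands,*
$$c(A)\le3\sum_{j:\ \rho(j,A)\le3\tau}\min\big(\tau,\rho(j,M^*(j))\big).$$

**Proof.** Remove from $M^*$ its pairs longer than $\tau$. Its cost vector $c^*$ is then the summand above. Write $j\to j'$ if $M^*(j)=M(j')$. Each demand has at most one outgoing arrow, and $\rho(j,j')\le c^*(j)+c(j')$ along an arrow.

Let $B\supseteq A$ consist of the demands reachable from $A$ along arrows while staying within $3\tau$ of $A$. For a conflict $(j,j')$, we have $\rho(j',A)>3\tau$. Choose a simple path of arrows in $B$ from $A$ to $j$. Since $c(j')\le\tau$, the sum of $c+c^*$ over this path is at least $2\tau$.

The paths of different conflicts are disjoint, because following arrows from a demand determines its first exit from $B$. Thus $2\tau X\le c(B)+c^*(B)$. Inequality (12) now gives $c(B)\le3c^*(B)$. □

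The following lemma is the key to simultaneous approximation. The thresholds are computed once, yet they give a lower bound for every Lipschitz choice of penalties.

**Lemma 7.** *Let $g$ be a nonnegative real function on the demands with $|g(j)-g(j')|\le\rho(j,j')$. For every matching $M^*$,*
$$\sum_j\min(t_j,g(j))\le624\,G,\qquad\text{where } G=\sum_j\min\big(\rho(j,M^*(j)),g(j)\big).$$

**Proof.** Replacing $g$ by $\min(g,8T)$ preserves the left side and does not increase $G$. So assume $g\le8T$. Let $c_\tau$ be the cost vector of $M_\tau$ under penalty $\tau$, and put
$$A_\tau=\{j:4\tau\le g(j)\le16\tau\}.$$
A demand within $3\tau$ of $A_\tau$ has $\tau\le g(j)\le19\tau$. For a given demand, this holds at no more than five scales. Lemma 6 therefore gives
$$\sum_\tau c_\tau(A_\tau)\le15G.\tag{13}$$

For each scale, choose $\theta_\tau$ uniformly in $[8\tau,16\tau]$ and put $B_\tau=\{j:g(j)>\theta_\tau\}$. Then
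$$B_{2\tau}\subseteq B_\tau,\qquad B_\tau\setminus B_{2\tau}\subseteq A_{2\tau},\qquad B_T=\emptyset .$$

For $\tau<T$, apply (12) to $M_\tau$, $M_{2\tau}$ and $B_\tau$, and let $X_\tau$ count the conflicts. The demands unmatched by $M_{2\tau}$ are those with $t_j\ge2\tau$. Each of them costs $\tau$ less under penalty $\tau$. Hence
$$\tau\,\#\{j\in B_\tau:t_j\ge2\tau\}\le c_{2\tau}(B_\tau)-c_\tau(B_\tau)+\tau X_\tau.\tag{14}$$
Summed over $\tau<T$, the differences on the right telescope to at most $\sum c_{2\tau}(B_\tau\setminus B_{2\tau})\le15G$.

Next consider a pair with $M_{2\tau}(j)=M_\tau(j')$. It satisfies
$$|g(j)-g(j')|\le c_{2\tau}(j)+c_\tau(j')\le3\tau .$$
It is a conflict only if $g(j')\le\theta_\tau<g(j)$. This requires $j\in A_{2\tau}$ and $j'\in A_\tau$, and it has probability at most $(c_{2\tau}(j)+c_\tau(j'))/(8\tau)$. At each scale, a demand occurs at most once in each role. By (13), the expectation of $\sum\tau X_\tau$ is at most $30G/8$. Summing (14) and taking expectations yields
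$$\sum_{\tau<T}\tau\,\#\{j:g(j)>16\tau,\ t_j\ge2\tau\}\le19G .$$

Put $z_j=\min(t_j,g(j))$. If $z_j>16$, take the largest scale $\tau$ with $16\tau<z_j$. Then $j$ is counted at $\tau$, and $z_j\le32\tau$. Such demands contribute at most $608G$.

If $z_j\le16$, then $z_j\le16\min(1,g(j))$. Every demand is at distance at least $1$ from every supply, so these demands contribute at most $16G$. □

**Lemma 8.** *For every anchor $v$, the set $Z_v=\{j:\sigma_j\ge5\rho(j,v)\}$ has at most $2k$ members, and their shares total at most $7kw_v$.*

**Proof.** Let $Z'=\{j\in Z_v:\sigma_j\ge5w_v\}$. A demand away from $v$ has $\rho(j,v)\ge w_v$. So $Z_v\setminus Z'$ consists of at most $k/4$ demands located at $v$, each with share below $5w_v$. It suffices to show that $\sum_{Z'}\sigma_j<5kw_v$, which also gives $|Z'|<k$. Assume $Z'\neq\emptyset$.

If $v$ is never ready, the claim holds because each $j\in Z'$ supports it at scale $T$ with offer $t_j\ge\sigma_j$.

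Otherwise, let $\tau$ be the first scale at which $v$ is ready. After that round, $\rho(v,F)\le2\tau$. We claim that every demand satisfies
$$\sigma_j\le\rho(j,v)+2\tau .$$
This is immediate for non-witnesses and for witnesses from rounds up to $\tau$. If $j$ is a witness of an anchor $v'$ added at a scale $\tau'>\tau$, then at the start of that round
$$2\tau'<\rho(v',F)\le\tau'+\rho(j,v)+2\tau .$$
Since $\sigma_j\le\tau'$, the claim follows.

For $j\in Z'$, the claim and (2) give
$$1\le\max(\rho(j,v),w_v)\le\sigma_j/5\le\min(t_j,\tau/2).$$
So $\tau/2$ is a scale, and there $j$ supports $v$ with an offer of at least $\sigma_j/5$. As $v$ is not ready at that scale, $\sum_{Z'}\sigma_j<5kw_v$. □

**Proof (Lemma 4).** We show that, for all $\theta\ge0$ and $\kappa>0$,
$$\sum_{\sigma_j>7k\theta}\min(\sigma_j,\kappa)\le KS,\qquad\text{where } S=\sum_{w\in L_*,\,w>\theta}\min(w,\kappa).\tag{15}$$

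Let $D_*$ be the dissolved set of the plan, and put
$$D'=D_*\cup\{v:w_v\le\theta\},\qquad g(j)=\min(\kappa,\rho(j,D')).$$
Let $M^*$ match each demand whose walk ends at a supply to that supply.

Cut each walk just before its first step of weight at most $\theta$, if there is one. The remaining walk ends in $D'$ or at $M^*(j)$, and all its steps have weight above $\theta$. So the quantity $G$ of Lemma 7 is at most $S$.

If $j$ lies in no $Z_v$ with $v\in D'$, then $\min(\sigma_j,\kappa)\le5\min(t_j,g(j))$. By Lemma 7, these demands contribute at most $3120S$.

If $w_v\le\theta$, then Lemma 8 shows that $Z_v$ has no share above $7k\theta$. If $v\in D_*$ and $w_v>\theta$, it shows that $Z_v$ contributes at most $7k\min(w_v,\kappa)$. Since $L_*$ contains $k$ copies of $w_v$, these contributions total at most $7S$. This proves (15) with $K=3127$.

For $0<s<1$, integrate (15) against $\kappa^{s-2}$, using
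$$\int_0^\infty\min(x,\kappa)\,\kappa^{s-2}\,d\kappa=\frac{x^s}{s(1-s)} .$$
This gives (5). Letting $\kappa\to\infty$ gives its case $s=1$. Integrating that case against $\theta^{s-2}$ gives (6) for $s>1$. □

**Proof (Theorem 3).** We may assume that $n$ is large in terms of $\varepsilon$. We use locality-sensitive hashing [17,18] in the following standard form. There is $c=c(\varepsilon)\ge1$ such that, for any radius $\varrho$, one can draw $n^{\varepsilon+o(1)}$ partitions of $V$ into cells in time $mn^{1+\varepsilon+o(1)}$. With probability at least $1-n^{-2}$, all cells have diameter at most $c\varrho$, and any two records within $\varrho$ share a cell. We make three changes to the algorithm.

*Scaling.* Take inner products of the records with a standard Gaussian vector. With probability $1-O(1/n)$, every distance is multiplied by a factor in $[n^{-3},n]$. Compute the value $R'$ of $R$ for these univariate data by sorting. If $R'=0$, group identical records. Otherwise rescale so that $R'=n^2$. Then $n\le R\le n^5$, so (1) holds. Draw cells for all radii $1,2,4,\dots$ up to $n^7$.

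*Neighbour lists.* For each record $x$ and each radius, read up to $\lceil3k/4\rceil$ records from every cell containing $x$. Form $N(x)$, including $x$, at the first radius that provides enough distinct records. The resulting $r(x)$ is at most $2c$ times the larger of $1$ and its exact value. By (1), $\|\delta\|=O(c)\|e(Q)\|$ for every $k$-partition $Q$ and every basic norm. Also $\max_x\delta_x=O(cR)$. Given the lists, ANCHORS takes $O(nk+n\log n)$ time.

*The anchor graph.* In each cell, join one anchor to all other anchors of the cell. Add one spanning star to make the graph connected, and weight all edges as before. This gives $E\le n^{1+\varepsilon+o(1)}/k$. Any two anchors at distance $\ell\le n^7/2$ are joined by at most two edges, each of length at most $2c\max(1,\ell)$. In particular, $T=n^{O(1)}$ still holds.

The proofs of Lemmas 2–8 apply unchanged to any connected anchor graph with these weights. It remains to check Lemma 1.

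There is always a $k$-partition with all errors at most $2R$. To obtain one, take a maximal family of balls of radius $R$ around records that share no record. Attach each remaining record to a chosen ball that shares a record with its own ball. Any $Q$ with an error above $2nR$ is worse than this partition in every basic norm. So we need consider only those $Q$ whose errors are at most $2nR$.

For such $Q$, the steps created in the proof of Lemma 1 have length $O(cn^6)$. Replace each by a path of at most two edges. This preserves (7), and each path still has an edge of weight at least $w_v$ at its donor $v$. Lemma 1 therefore holds with constants $O(c)$, and Theorem 1 follows as before. The time bound follows from Section 3.1. □
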